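\documentclass[oneside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=3cm]{geometry}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
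\numberwithin{equation}{section}
\setlist[enumerate]{label=\textit{(\roman*)},nosep,leftmargin=*}

\title[Nonlinear controllability on quantum graphs]{Controllability of nonlinear Schr\"odinger equations on quantum graphs through one boundary phase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{81Q93, 81Q35, 35Q55, 93B05}

\begin{document}

\begin{abstract}
We study nonlinear Schr\"odinger equations on a compact connected metric graph with at least one junction. The control is one smooth real function $u$ that multiplies the phases of quasi-$\delta$ vertex conditions or, equivalently, a magnetic potential. We assume that the relative phase weights are rationally independent, and nothing about the spectrum. For Hartree interactions with continuous kernel and for saturating local nonlinearities, and with no bound on $u'$, we prove global approximate controllability in $L^2$ in a time independent of the accuracy and of the states of a given norm. Under a bound $|u'|<r$, and in unrestricted time, every target of the right norm is approached from a residual set of initial states. For the defocusing cubic equation on a ring without $\delta$ interaction we prove global approximate controllability from every initial state, in unrestricted time, with controls of arbitrarily small oscillation and derivative.
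\end{abstract}

\maketitle

\section{Introduction}

A quantum particle on a circuit can be steered by varying the phases with which the wires are joined, or by threading a time-dependent magnetic flux through the circuit. Balmaseda, Lonigro and P\'erez-Pardo \cite{BLP21} formulated these two protocols on graph-like manifolds. Their main theorems assert approximate controllability of the linear Schr\"odinger equation by one scalar function $u$ subject to $|u'|<r$. The proof rests on the theorem of Chambrion, Mason, Sigalotti and Boscain \cite{CMSB09} and assumes its hypotheses: rationally independent spectral gaps, and non-zero couplings between consecutive eigenfunctions. The resulting controls have jumps, and there is no bound on the control time.

The linear theory has since been extended to form perturbations and point interactions \cite{BLP23,BLP24}, and a necessary and sufficient condition is available for rank-one controls \cite{RO26}. Controllability on graphs by potentials acting inside the edges is studied in \cite{Duc18}. These works use linearity in an essential way, whereas a condensate in a circuit or light in a network of fibres obeys a nonlinear equation.

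Less is known for nonlinear equations with norm-preserving controls. The results of \cite{BL10,BLT15} use a single control and are local near a ground state. Global results were obtained for the logarithmic equation by Beauchard, Carles and Pozzoli \cite{BCP25}, and for power nonlinearities on the circle by Nersesyan \cite{Ner26}. They hold in arbitrarily small time, and those of \cite{Ner26} hold in Sobolev norms. However, they need several potentials acting in the bulk, with unbounded amplitudes.

The main contribution of this work is to extend the theorems of \cite{BLP21}, in dimension one, to self-interacting systems, with one smooth control and without spectral hypotheses. We assume instead that the weights with which the control enters the vertex conditions are rationally independent. We prove three results.
\begin{enumerate}
\item On every compact connected graph with a junction, and for Hartree and saturating nonlinearities of any size and sign, the system is approximately controllable in a time independent of the accuracy and of the states of a given norm (Theorem~\ref{thm:uniform}). Here $u'$ is not restricted. Already for the linear equation, the uniform time goes beyond \cite{BLP21,BLP23,BLP24}.
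\item For the same systems the bound $|u'|<r$ can be imposed, in unrestricted time, for a residual set of initial states (Theorem~\ref{thm:slow}).
\item The defocusing Gross--Pitaevskii equation on a ring without $\delta$ interaction is approximately controllable from every initial state, with $|u'|<r$ and with $u$ confined to any given open interval (Theorem~\ref{thm:ring}).
\end{enumerate}
To our knowledge, no published result gives global controllability of a nonlinear Schr\"odinger equation through self-adjoint boundary conditions, or through a single multiplicative control that is arbitrarily small.

The first two results come from the following mechanism. Rapidly oscillating phases produce an effective $\delta$ coupling of any strength. A strongly attractive coupling stores probability in a thin layer at the vertex. By writing this layer in terms of Blaschke factors, we can prescribe the boundary values of the rest of the wave independently on each edge. The only remaining constraint is that the mass in the edges never exceeds the total mass. The third result uses complete integrability to extract translations of the ring from the uncontrolled flow.

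Several ingredients are borrowed. Enlarging the set of controls by fast oscillations, and reversing a drift by recurrence, are classical in geometric control \cite{Jur96,AS05}. The invariant measures are those of \cite{LRS88,Bou94}. Our relaxed problem is solved by dissipation followed by a local argument, as in \cite{Lau10}, using Russell's principle \cite{Rus78} and a unique continuation property of the kind proved in \cite{Zha97}. The passage from phases to diffeomorphisms on the ring is due to Beauchard and Pozzoli \cite{BP24}, and the Birkhoff coordinates are those of Gr\'ebert and Kappeler \cite{GK14}.

Section~\ref{sec:main} contains the definitions and the statements. Effective $\delta$ couplings are produced in Section~\ref{sec:couplings} and the layers are built in Section~\ref{sec:layers}. Theorems~\ref{thm:uniform} and~\ref{thm:slow} are proved in Section~\ref{sec:control}, and Theorem~\ref{thm:ring} in Section~\ref{sec:ring}. Section~\ref{sec:conclusions} treats magnetic controls and lists what remains open.

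\section{Mathematical Preliminaries and Main Results}\label{sec:main}

Let $G=(V,E)$ be a finite connected graph, with loops and multiple edges allowed. Each edge $e$ is an interval $[0,\ell_e]$. We write $\Omega$ for the disjoint union of these intervals and put $\H=L^2(\Omega)$. Let $B$ be the set of their $2|E|$ ends, $B_v$ the set of ends attached to the vertex $v$, and $d_v=|B_v|$. A vertex is a \emph{junction} if $d_v\geq2$ and a \emph{leaf} otherwise. The set $V_*$ of junctions is assumed to be non-empty, and $B_*=\bigcup_{v\in V_*}B_v$. Thus every edge has an end in $B_*$.

For $\Phi\in H^2(\Omega)$ we denote by $\Phi_b$ its value at the end $b$ and by $\Phi_b'$ its derivative there, taken into the edge. Every leaf $v$ carries a fixed condition, either $\Phi_b=0$ or $\Phi'_b=\alpha_v\Phi_b$ with $\alpha_v\in\R$.

\begin{definition}
For $p=(\chi,\alpha)\in\R^{B_*}\times\R^{V_*}$, let $H_p$ be the operator $-\d^2/\d x^2$ on the functions $\Phi\in H^2(\Omega)$ that satisfy the leaf conditions and, at every junction $v$, the \emph{quasi-$\delta$ conditions}
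\begin{equation}\label{eq:vertex}
e^{-i\chi_b}\Phi_b=:\Phi_v\ \text{ does not depend on } b\in B_v,\qquad \sum_{b\in B_v}e^{-i\chi_b}\Phi'_b=\alpha_v\Phi_v .
\end{equation}
\end{definition}

The operator $H_p$ is self-adjoint with compact resolvent. In the notation of \cite{BLP21}, $\alpha_v=d_v\tan(\delta_v/2)$. We set $\chi_b=0$ at the leaves.

\begin{definition}\label{def:interaction}
An \emph{admissible interaction} is a map $\N(\Psi)=\W[\Psi]\Psi$ with
\[
\W[\Psi](x)=W_0(x)+\int_\Omega W(x,y)|\Psi(y)|^2\,\d y+f(|\Psi(x)|^2).
\]
Here $W_0\in C(\Omega)$ is real, $W\in C(\Omega\times\Omega)$ is real and symmetric, and $f\in C^1([0,\infty))$ is real, with $sf'(s)$ bounded and $f(s)\to0$ as $s\to\infty$.
\end{definition}

A non-zero limit of $f$ can be absorbed in $W_0$, so that $gs/(1+\mu s)$ is allowed for all $g\in\R$ and $\mu>0$. The map $z\mapsto f(|z|^2)z$ is Lipschitz, and hence $\N$ is Lipschitz on bounded subsets of $\H$.

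\begin{definition}
Fix $\bar\chi\in\R^{B_*}$ and $\bar\alpha\in\R^{V_*}$, and put $H(c)=H_{(c\bar\chi,\bar\alpha)}$ for $c\in\R$. The \emph{boundary control system} is
\begin{equation}\label{eq:system}
i\partial_t\Psi=H(u(t))\Psi+\N(\Psi),\qquad\Psi(0)=\Psi_0 .
\end{equation}
Choose one end $b_v$ at each junction. The weights $\bar\chi$ are \emph{independent} if the numbers $\bar\chi_b-\bar\chi_{b_v}$, with $v\in V_*$ and $b\in B_v\setminus\{b_v\}$, are linearly independent over $\mathbb Q$.
\end{definition}

Almost every $\bar\chi$ is independent. The condition involves neither the lengths nor the couplings.

\begin{example}
A ring consists of one edge and one junction. For $\bar\alpha=0$ and weights $0,1$, the conditions are $\Psi(\ell)=e^{iu}\Psi(0)$ and $\partial_x\Psi(\ell)=e^{iu}\partial_x\Psi(0)$. These weights are independent. An equilateral star with three edges and weights $0,1,\sqrt2$ at the centre is also covered, although $H(c)$ then has multiple eigenvalues for every $c$ if the three leaf conditions agree.
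\end{example}

Let $\Theta\in C^\infty(\Omega)$ be real and equal to $\bar\chi_b$ near each end $b$. For smooth $u$, the substitution $\Psi=e^{iu\Theta}\Phi$ replaces $H(u)$ by $-(\partial_x+iu\Theta')^2+u'\Theta$, with the fixed domain $\dom H(0)$. Kato's theorem \cite{Kat53} therefore gives a unitary propagator $U_u(t,s)$ for the linear equation. For piecewise constant $u$, the propagator is a product of unitary groups.

Given a strongly continuous unitary family $U(t)$ with $U(0)=\mathbb I$, for instance $U_u(t,0)$, we put $U(t,s)=U(t)U(s)^*$. The associated \emph{solution} is the continuous curve with
\begin{equation}\label{eq:mild}
\Psi(t)=U(t)\Psi_0-i\int_0^tU(t,s)\N(\Psi(s))\,\d s .
\end{equation}
This is an ordinary differential equation for $U(t)^*\Psi(t)$, and it conserves the norm. The solution is thus unique and global. If $L$ is a Lipschitz constant of $\N$ on a ball centred at $0$, then $\Psi_0\mapsto\Psi(t)$ is $e^{L|t|}$-Lipschitz on that ball, whatever $U$ is.

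\begin{theorem}\label{thm:uniform}
Let $\bar\chi$ be independent, $\bar\alpha$ arbitrary and $\N$ admissible. For every $M>0$ there is $T_*>0$ with the following property. For all $T\geq T_*$, $u_0,u_1\in\R$, $\varepsilon>0$ and $\Psi_0,\Psi_T\in\H$ with $\|\Psi_0\|^2=\|\Psi_T\|^2=M$, there is $u\in C^\infty([0,T];\R)$ with $u(0)=u_0$ and $u(T)=u_1$ such that the solution of \eqref{eq:system} satisfies
\[
\|\Psi(T)-\Psi_T\|<\varepsilon .
\]
The time $T_*$ depends only on the metric graph, the leaf conditions and the number
\[
R=\|W_0\|_\infty+M\|W\|_\infty+\|f\|_\infty .
\]
\end{theorem}

\begin{theorem}\label{thm:slow}
Let $\bar\chi$ be independent, $\bar\alpha$ arbitrary and $\N$ admissible. Let $r>0$ and $u_0,u_1\in\R$. There is a residual set $\mathcal G\subset\H$ with the following property. For all $\Psi_0\in\mathcal G$, $\Psi_T\in\H$ with $\|\Psi_T\|=\|\Psi_0\|$, and $\varepsilon>0$, there are $T>0$ and $u\in C^\infty([0,T];\R)$ with $u(0)=u_0$, $u(T)=u_1$ and $|u'|<r$ such that the solution of \eqref{eq:system} satisfies $\|\Psi(T)-\Psi_T\|<\varepsilon$. If $W=0$ and $f=0$, one can take $\mathcal G=\H$.
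\end{theorem}

The cubic nonlinearity is not admissible. On the ring we treat it by a different method, which gives all initial states. Consider
\begin{equation}\label{eq:GP}
i\partial_t\Psi=-\partial_x^2\Psi+g|\Psi|^2\Psi,\qquad
\Psi(t,\ell)=e^{iu(t)}\Psi(t,0),\quad\partial_x\Psi(t,\ell)=e^{iu(t)}\partial_x\Psi(t,0).
\end{equation}
This problem is globally well posed in $C_tL^2_x\cap L^4_{t,x}$, see Lemma~\ref{lem:wp}.

\begin{theorem}\label{thm:ring}
Let $\ell,g,r>0$, let $I\subset\R$ be an open interval and let $u_0,u_1\in I$. For all $\Psi_0,\Psi_T\in L^2(0,\ell)$ with $\|\Psi_0\|=\|\Psi_T\|$ and all $\varepsilon>0$, there are $T>0$ and $u\in C^\infty([0,T];I)$ with $u(0)=u_0$, $u(T)=u_1$ and $|u'|<r$ such that the solution of \eqref{eq:GP} with $\Psi(0)=\Psi_0$ satisfies $\|\Psi(T)-\Psi_T\|<\varepsilon$.
\end{theorem}

\section{Dynamics and effective vertex couplings}\label{sec:couplings}

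Until the end of Section~\ref{sec:control}, $\bar\chi$ is independent and $\N$ is admissible. We write
\[
\Res\Phi=i\partial_t\Phi+\partial_x^2\Phi-\N(\Phi),
\]
and $C_c^\infty$ for the smooth functions that vanish near all ends. These belong to every $\dom H_p$.

\subsection{Approximation of evolutions}

\begin{lemma}\label{lem:short}
Let $U$ range over the groups $e^{-itH_p}$ and the propagators of smooth or piecewise constant controls.
\begin{enumerate}
\item $U(t,s)\xi\to\xi$ as $t-s\to0$, uniformly in $U$ and for $\xi$ in a compact subset of $\H$.
\item Let $\phi$ range over a compact subset of $H^2(\Omega)$, and suppose that it lies in the domain of every Hamiltonian used by $U$. The solution starting from $\phi$ satisfies, uniformly,
\[
\Psi(h)=\phi+ih\bigl(\phi''-\N(\phi)\bigr)+o(h).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\phi$ in all the domains, $U(t,s)\phi=\phi+i\int_s^tU(t,\tau)\phi''\,\d\tau$. This proves \textit{(i)} for $\xi\in C_c^\infty$, and the general case follows by density. For \textit{(ii)}, insert this identity in \eqref{eq:mild} and apply \textit{(i)} to $\phi''$ and $\N(\phi)$.
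\end{proof}

We say that $U_n\to U$ if $U_n(t)\to U(t)$ strongly, locally uniformly in $t\geq0$. The adjoints then converge as well. By \eqref{eq:mild} and Gr\"onwall's inequality, so do the solutions.

\begin{definition}
Let $\mathcal P$ be the set of unitary families that are limits of propagators $U_u(t,0)$ of piecewise constant controls. Let $\mathcal S$ be the set of parameters $p$ such that $t\mapsto e^{-itH_p}$ belongs to $\mathcal P$.
\end{definition}

The set $\mathcal P$ is closed and is stable under concatenation. A piecewise constant control on $[0,T]$ can be made smooth, with prescribed values at $0$ and $T$, by changing it on finitely many short intervals. By Lemma~\ref{lem:short}\textit{(i)}, the propagators converge when these intervals shrink. Therefore \emph{every solution associated with an element of $\mathcal P$ is a uniform limit on $[0,T]$ of solutions of \eqref{eq:system} with smooth controls satisfying $u(0)=u_0$ and $u(T)=u_1$}.

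\begin{lemma}\label{lem:shadow}
Let $p\colon[0,T]\to\mathcal S$ be any map. There are $U_n\in\mathcal P$, depending only on $p$, with the following property. Let $\Phi\in C^1([0,T];H^2(\Omega))$ satisfy $\Phi(t)\in\dom H_{p(t)}$ for all $t$, and let $\Psi^n$ be the solution associated with $U_n$ and $\Psi_0$. Then
\[
\limsup_{n\to\infty}\,\sup_{t\leq T}\|\Psi^n(t)-\Phi(t)\|\leq e^{LT}\Bigl(\|\Psi_0-\Phi(0)\|+\int_0^T\|\Res\Phi\|\,\d t\Bigr),
\]
where $L$ is a Lipschitz constant of $\N$ on a ball centred at $0$ that contains $\Psi_0$ and all $\Phi(t)$.
\end{lemma}

\begin{proof}
Put $h=T/n$ and $t_j=jh$, and let $U_n$ evolve with $H_{p(t_j)}$ on $[t_j,t_{j+1}]$. Lemma~\ref{lem:short}\textit{(ii)} with $\phi=\Phi(t_j)$ gives, for $t$ in this interval,
\[
\|\Psi^n(t)-\Phi(t)\|\leq e^{Lh}\|\Psi^n(t_j)-\Phi(t_j)\|+h\|\Res\Phi(t_j)\|+o(h),
\]
uniformly in $j$. Iterating gives the claim.
\end{proof}

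\subsection{Oscillating phases produce $\delta$ couplings}

\begin{proposition}\label{prop:all}
$\mathcal S=\R^{B_*}\times\R^{V_*}$.
\end{proposition}

\begin{proof}
\emph{Step 1: phases.} Let $\chi^n\to\chi$. Choose smooth real functions $\Theta_n\to0$ in $C^2$, equal to $\chi^n_b-\chi_b$ near each end $b$. If $H_{(\chi,\alpha)}\phi=\lambda\phi$, then $(H_{(\chi^n,\alpha)}-\lambda)e^{i\Theta_n}\phi\to0$. Hence the unitary groups converge. Since $H_{(\chi,\alpha)}$ depends only on the differences $\chi_b-\chi_{b_v}$ modulo $2\pi$, Kronecker's theorem shows that $(\chi,\bar\alpha)\in\mathcal S$ for every $\chi$.

It remains to prove the following claim, which can be applied at one junction after another. Suppose that $(\chi,\alpha)\in\mathcal S$ for all $\chi$. If $\tilde\alpha$ is obtained from $\alpha$ by adding $s\neq0$ at one junction $v$, then $(\chi,\tilde\alpha)\in\mathcal S$ for all $\chi$. Fix $\chi$ and an end $b_0\in B_v$, and let $\mathbf e\in\C^B$ be the corresponding basis vector.

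\emph{Step 2: boundary data.} For $k>0$ define $\Tr_k\Phi=X=(X^D,X^N)\in\C^B\times\C^B$ by
\[
X^D_b=e^{-i\chi_b}\Phi_b,\qquad X^N_b=k^{-1}e^{-i\chi_b}\Phi_b' .
\]
Let $P$ be the orthogonal projector onto the vectors that are constant on each $B_w$, $w\in V$, and vanish at the Dirichlet leaves. Let $\mathsf a$ be multiplication by $\alpha_w/d_w$ on $B_w$. The domain of $H_{(\chi,\alpha)}$ is described by
\[
\B_kX:=P^\perp X^D+PX^N-k^{-1}\mathsf aPX^D=0 .
\]
Let $\B_\infty$ be the same map without its last term, and let $H^0\geq0$ be the operator with the conditions $\B_\infty X=0$.

For $k_0>0$ with $k_0^2\notin\sigma(H^0)$, let $Z$ be the solution of $-Z''=k_0^2Z$ with $\B_\infty\Tr_{k_0}Z=P^\perp\mathbf e$, and put $\mu(k_0)=(\Tr_{k_0}Z)^N_{b_0}$. Green's formula gives $k_0\mu(k_0)=k_0^2\|Z\|^2-\|Z'\|^2$, so $\mu$ is real. We have
\[
Z=\zeta+(H^0-k_0^2)^{-1}(\zeta''+k_0^2\zeta),
\]
where $\zeta$ is smooth, equal to $e^{i\chi_{b_0}}$ near $b_0$ and to $0$ near the other ends. Let $\lambda>0$ be an eigenvalue of $H^0$ and $\{\phi^j\}$ an orthonormal basis of its eigenspace. Since $|\langle\phi^j,\zeta''+\lambda\zeta\rangle|=|(\phi^j)'_{b_0}|$, a computation of the polar part gives
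\[
k_0\mu(k_0)=\frac{\sum_j|(\phi^j)'_{b_0}|^2}{\lambda-k_0^2}+O(1)\qquad\text{as }k_0^2\to\lambda .
\]
As $d_v\geq2$, the continuous functional $\phi\mapsto\phi'_{b_0}$ is not zero on $\dom H^0$. It vanishes on $\ker H^0$. Hence the numerator is positive for some $\lambda>0$, and $\mu$ takes large values of both signs. We can therefore fix $k_0$ such that $mk_0^2\notin\sigma(H^0)$ for $m=1,\dots,6$ and
\[
\nu:=1-1/d_v-\mu(k_0)\quad\text{has the sign of }s .
\]

From now on $k\to\infty$ along a sequence such that $\sqrt m\,k\ell_e\to\sqrt m\,k_0\ell_e$ modulo $2\pi$, for all $e$ and $m=1,\dots,6$. Such a sequence exists because linear flows on tori are recurrent. For $0<|m|\leq6$ consider the $|B|$-dimensional space of data $\Tr_kZ$ of the solutions of $-Z''=mk^2Z$. For $m>0$ it converges to the corresponding space at $k_0$. For $m<0$ it converges to $\{X^N=-\sqrt{|m|}X^D\}$. In both cases $\B_\infty$ is bijective on the limit. So, for large $k$, the restriction of $\B_k$ to this space has an inverse $\mathcal R_m$, which converges as $k\to\infty$. The solutions satisfy $\|Z\|_\infty\leq C|\Tr_kZ|$. Moreover,
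\begin{equation}\label{eq:weyl}
(\mathcal R_1P^\perp\mathbf e)^N_{b_0}\to\mu(k_0),\qquad(\mathcal R_{-1}P^\perp\mathbf e)^N_{b_0}\to-(1-1/d_v).
\end{equation}
Put also $\mathcal R_0\xi=(P^\perp\xi,P\xi)$, so that $\B_k\mathcal R_0\xi=\xi$.

\emph{Step 3: approximate solutions.} Let $\eta=(s/\nu k)^{1/2}$ and consider the parameters
\[
p(t)=(\chi+2\eta\cos(k^2t)\,\mathbf e,\ \alpha)\in\mathcal S .
\]
With $\theta=k^2t$, the vertex conditions become $\B_k\Gamma(\theta)X=0$. Here $\Gamma=\exp(-2i\eta\cos\theta\,\Pi)=\sum_l\eta^l\Gamma_l$, and $\Pi$ is the projector onto the coordinate $b_0$ in both components.

Let $H_{(\chi,\tilde\alpha)}\phi=\lambda\phi$. The vector $X^{(0)}=\Tr_k\phi-(0,k^{-1}s\phi_vP\mathbf e)$ satisfies $\B_kX^{(0)}=0$. Define
\[
X^{(j)}=-\mathcal R\,\B_k\sum_{l=1}^j\Gamma_lX^{(j-l)}\quad(1\leq j\leq6),\qquad X=\sum_{j=0}^6\eta^jX^{(j)},
\]
where $\mathcal R$ acts as $\mathcal R_m$ on the coefficient of $e^{-im\theta}$. We denote that coefficient by a subscript $m$. Each $X^{(j)}$ is bounded as $k\to\infty$ and contains only harmonics with $|m|\leq j$ and $m\equiv j$ modulo $2$. By construction, $\B_k\Gamma X=O(\eta^7)$ in $C^1_\theta$.

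We compute the mean of $X$. Since $\Pi X^{(0)}\to(\phi_v\mathbf e,0)$, we have $X^{(1)}_{\pm1}=i\phi_v\mathcal R_{\pm1}P^\perp\mathbf e+o(1)$. By \eqref{eq:weyl}, the $N$-component of the mean of $\Gamma_1X^{(1)}+\Gamma_2X^{(0)}$ tends to $-\nu\phi_v\mathbf e$. Hence $(X_0^{(2)})^N\to\nu\phi_vP\mathbf e$. Using $\eta^2\nu=s/k$, we obtain
\begin{equation}\label{eq:mean}
(X_0-\Tr_k\phi)^D=o(1),\qquad k\,(X_0-\Tr_k\phi)^N=o(1).
\end{equation}

Put $Y=-\Gamma^{-1}\mathcal R_0\B_k\Gamma X=O(\eta^7)$, so that $\B_k\Gamma(X+Y)=0$. Using fixed cut-off functions, choose linear maps $\mathcal E_k$ into $C^\infty(\Omega)$ with $\Tr_k\mathcal E_kX=X$ and $\|\mathcal E_kX\|_{H^2}\leq C(|X^D|+k|X^N|)$. For $m\neq0$, let $Z^m$ be the solution of $-Z''=mk^2Z$ with data $X_m$, which is $O(\eta)$. Define
\[
\Phi(t)=e^{-i\lambda t}\Bigl[\phi+\mathcal E_k(X_0-\Tr_k\phi)+\sum_{0<|m|\leq6}e^{-imk^2t}Z^m+\mathcal E_kY(k^2t)\Bigr].
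\]
Then $\Phi(t)\in\dom H_{p(t)}$. By \eqref{eq:mean}, and because $k^3\eta^7\to0$, both $\Phi-e^{-i\lambda t}\phi$ and $i\partial_t\Phi+\partial_x^2\Phi$ tend to zero in $\H$, uniformly in $t$.

The path $p$ does not depend on $\phi$. Lemma~\ref{lem:shadow} with $\N=0$ thus provides elements of $\mathcal P$ that approximate $e^{-itH_{(\chi,\tilde\alpha)}}$ on any finite set of eigenfunctions and any bounded time interval. This proves the claim.
\end{proof}

Call $\Phi\in H^2(\Omega)$ \emph{balanced} if it satisfies the leaf conditions and, at each junction $v$, the numbers $|\Phi_b|$, $b\in B_v$, are equal and non-zero and the current
\[
J_v[\Phi]:=2\Im\sum_{b\in B_v}\overline{\Phi_b}\,\Phi_b'
\]
vanishes. A balanced function satisfies \eqref{eq:vertex} with $\chi_b=\arg\Phi_b$ and $\alpha_v=\sum_{b\in B_v}\Phi_b'/\Phi_b\in\R$. By Proposition~\ref{prop:all}, Lemma~\ref{lem:shadow} applies to every $C^1$ curve of balanced functions.

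\section{Boundary layers and relaxed trajectories}\label{sec:layers}

Let $\mathcal D$ be the space of functions in $H^2(\Omega)$ that satisfy the leaf conditions, and let $\mathcal D_0\subset\mathcal D$ be the subspace where $\Phi_b=\Phi_b'=0$ for all $b\in B_*$. The adjoint of $-\d^2/\d x^2$ on $\mathcal D_0$ has domain $\mathcal D$. The next lemma shows that a curve in $\mathcal D$ can be made balanced by adding layers of mass $A_v^2/2$ at the ends $b\in B_v$.

\begin{lemma}\label{lem:layer}
Let $\psi\in C^\infty([0,T];\mathcal D)$. For $v\in V_*$, let $A_v$ be smooth positive functions on $[0,T]$ with
\begin{equation}\label{eq:balance}
d_vA_v\dot A_v=-J_v[\psi].
\end{equation}
Put $\mathcal V=\W[\psi]+\frac12\sum_{v\in V_*}\sum_{b\in B_v}A_v^2\,W(\cdot,b)$. There are curves $\Phi^\kappa\in C^1([0,T];H^2(\Omega))$ of balanced functions such that, as $\kappa\to\infty$ and uniformly in $t$,
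\[
\|\Phi^\kappa-\psi\|^2\to\frac12\sum_{v\in V_*}d_vA_v^2,\qquad
\Res\Phi^\kappa\to i\partial_t\psi+\partial_x^2\psi-\mathcal V\psi\quad\text{in }\H .
\]
\end{lemma}

\begin{proof}
Let $\mathcal U=\mathcal V-f(|\psi|^2)$ and $w_b(t)=\mathcal U(t,b)$, which is smooth and real. Put $\eta=\kappa^{-1/2}$. We work at one junction $v$ and write $A=A_v$.

\emph{Step 1: the profile.} Let $\mathcal X$ be the space of series $q(z)=\sum_{m\geq1}q_mz^m$ with $\sum m^2|q_m|<\infty$. For $q\in\mathcal X$, small $\eta$ and $b\in B_v$ set
\[
h_b(z)=(1+q(z))\,\frac{z+c_b}{1+\overline{c_b}z}=\sum_{m\geq0}h_{b,m}z^m,\qquad c_b=\frac{\eta\,\psi_b(t)}{A(t)} .
\]
Then $h_{b,0}=c_b$. On the circle $|z|=1$ we have $|h_b|=|1+q|$ for every $b\in B_v$. Let $\Lambda z^m=\sqrt m\,z^m$. For $\gamma\in\R$ put $\gamma_b=i\gamma-w_b/2$, and consider the following real function on the circle:
\[
\mathcal F=\Im\sum_{b\in B_v}\overline{h_b}\,\bigl(-\Lambda h_b+\eta^3\psi_b'/A+\eta^4\gamma_bz\bigr).
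\]
The mean of $\overline{h_b}\Lambda h_b$ is real. So $\mathcal F$ has mean zero if we choose
\begin{equation}\label{eq:gamma}
\gamma=-\frac{J_v[\psi]/A^2+\sum_bw_b\Im h_{b,1}}{2\sum_b\Re h_{b,1}} .
\end{equation}
With this choice, $\mathcal F$ is a smooth function of $(t,\eta,q)$ near $[0,T]\times\{0\}\times\{0\}$. Its values lie in the Banach space $\mathcal Y$ of real functions $y$ of mean zero with $\sum|m|^{3/2}|\hat y_m|<\infty$. It vanishes at $\eta=0$, $q=0$, and its derivative in $q$ there is
\[
q\longmapsto-d_v\Im\sum_{m\geq1}(\sqrt{m+1}-1)\,q_mz^m .
\]
This is a real-linear isomorphism of $\mathcal X$ onto $\mathcal Y$. The implicit function theorem gives a smooth solution $q(t,\eta)$ of $\mathcal F=0$ with $q(t,0)=0$. Consequently $h_b-z=O(\eta)$ in $C^1([0,T];\C\oplus\mathcal X)$. By \eqref{eq:balance} and \eqref{eq:gamma}, $\gamma=\dot A/2A+O(\eta)$.

\emph{Step 2: the layer.} Let $x$ be the distance to $b$ along its edge, and put $z=e^{i\kappa^2t}$. Define
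\[
Z^b=\frac A\eta\Bigl[\sum_{m\geq1}h_{b,m}z^me^{-\sqrt m\kappa x}+\eta^4\gamma_b\,z\,\kappa xe^{-\kappa x}\Bigr],
\]
multiplied by a fixed cut-off that equals $1$ near $b$ and vanishes near the other end. The cut-off causes only exponentially small errors. Let $Z=\sum_{b\in B_*}Z^b$ and $\Phi^\kappa=\psi+Z$. Then
\[
\Phi^\kappa_b=\eta^{-1}Ah_b(z),\qquad(\Phi^\kappa)'_b=\eta^{-3}A\bigl(-\Lambda h_b+\eta^3\psi'_b/A+\eta^4\gamma_bz\bigr).
\]
Since $|h_b|=|1+q|\neq0$ and $\mathcal F=0$, the function $\Phi^\kappa(t)$ is balanced.

Let $E^b=\eta^{-1}ze^{-\kappa x}$, so that $\|E^b\|^2\to1/2$. The functions $z^me^{-\sqrt m\kappa x}$ solve the free equation, and $(i\partial_t+\partial_x^2)(z\,\kappa xe^{-\kappa x})=-2\kappa^2ze^{-\kappa x}$. Hence, in $\H$ and uniformly in $t$,
\begin{equation}\label{eq:layer}
Z^b=AE^b+o(1),\qquad(i\partial_t+\partial_x^2)Z^b=(i\dot A-2A\gamma_b)E^b+o(1)=w_bAE^b+o(1).
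\end{equation}

\emph{Step 3: the interaction.} By \eqref{eq:layer}, the measures $|\Phi^\kappa|^2\d x$ converge to $|\psi|^2\d x$ plus a point mass $A_v^2/2$ at each end $b\in B_v$. Since $W$ is continuous, $W_0+\int W(\cdot,y)|\Phi^\kappa(y)|^2\d y\to\mathcal U$ uniformly in $(t,x)$. Moreover $\mathcal UZ^b=w_bAE^b+o(1)$.

Let $F(\xi)=f(|\xi|^2)\xi$. As $\psi$ is bounded and $f$ vanishes at infinity, for every $\varsigma>0$ we have $|F(\psi+Z)-F(\psi)|\leq\varsigma|Z|+C_\varsigma$. We use this bound within distance $\eta$ of the ends. Elsewhere $Z\to0$ in $L^2$, and we use that $F$ is Lipschitz. It follows that $F(\Phi^\kappa)\to F(\psi)$ in $\H$, uniformly in $t$. Altogether,
\[
\N(\Phi^\kappa)=\mathcal V\psi+\sum_{v\in V_*}\sum_{b\in B_v}w_bA_vE^b+o(1),
\]
and \eqref{eq:layer} concludes the proof.
\end{proof}

Fix $M>0$. We distribute the mass missing from the edges evenly among the ends in $B_*$, and accordingly put
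\[
\widetilde\W[\psi]=\W[\psi]+\frac{M-\|\psi\|^2}{|B_*|}\sum_{b\in B_*}W(\cdot,b).
\]
Note that $\|\widetilde\W[\psi]\|_\infty\leq R$ if $\|\psi\|^2\leq M$.

\begin{definition}
A \emph{relaxed trajectory} is a curve $\psi\in C([0,T];\H)$ with $\|\psi(t)\|^2\leq M$ for all $t$ and
\[
i\frac{\d}{\d t}\langle\phi,\psi\rangle=-\langle\phi'',\psi\rangle+\langle\phi,\widetilde\W[\psi]\psi\rangle\qquad\text{for all }\phi\in\mathcal D_0 .
\]
\end{definition}

No condition is imposed at the junctions. Solutions of \eqref{eq:system} with constant control and squared norm $M$ are relaxed trajectories, and relaxed trajectories can be concatenated.

\begin{proposition}\label{prop:relax}
Let $\psi$ be a relaxed trajectory with $\|\psi(0)\|^2=\|\psi(T)\|^2=M$. Then $\psi(T)$ is a limit of values at time $T$ of solutions of \eqref{eq:system} that start from $\psi(0)$ and have smooth controls with $u(0)=u_0$ and $u(T)=u_1$.
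\end{proposition}

\begin{proof}
Extend $\psi$ to $\R$ by solutions with constant control. Let $\psi^\varrho$ be its convolution in time with a non-negative mollifier of width $\varrho$. The equation shows that $\psi^\varrho\in C^\infty([0,T];\mathcal D)$. Moreover $\|\psi^\varrho\|^2\leq M$ and, uniformly on $[0,T]$ as $\varrho\to0$,
\begin{equation}\label{eq:moll}
\psi^\varrho\to\psi,\qquad i\partial_t\psi^\varrho+\partial_x^2\psi^\varrho-\widetilde\W[\psi^\varrho]\psi^\varrho\to0 .
\end{equation}
Put $J=\sum_{v\in V_*}J_v[\psi^\varrho]$. Integration by parts gives $\frac{\d}{\d t}\|\psi^\varrho\|^2=J+o(1)$. We can therefore choose $m_0=m_0(\varrho)\to0$ so that
\begin{equation}\label{eq:m}
m(t):=m_0-\int_0^tJ>0\quad\text{and}\quad m(t)=M-\|\psi^\varrho(t)\|^2+o(1)\quad\text{uniformly on }[0,T].
\end{equation}

Next we redistribute the currents, with $\varrho$ fixed. The edges that join junctions form a connected graph on $V_*$, and the functions $d_vJ/|B_*|-J_v[\psi^\varrho]$ add up to zero. Using a spanning tree, choose smooth real functions $j_e(t)$ on these edges whose net outflow at each $v$ is $d_vJ/|B_*|-J_v[\psi^\varrho]$. On each such edge add to $\psi^\varrho$ the wave
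\[
y_e=n^{-1/2}e^{-in^2t}\bigl(\cos nx+\tfrac i2j_e(t)\sin nx\bigr),
\]
and call the result $\psi^{\varrho,n}$. Both $y_e$ and $(i\partial_t+\partial_x^2)y_e$ are $O(n^{-1/2})$, while $2\Im(\overline{y_e}\,\partial_xy_e)=j_e$. The cross terms between $y_e$ and $\psi^\varrho$ in $J_v$ have size $O(n^{1/2})$ and oscillate as $e^{\pm in^2t}$, so their time integrals are $O(n^{-3/2})$. Hence
\[
\frac{A_v(t)^2}2:=\frac{m_0}{|B_*|}-\frac1{d_v}\int_0^tJ_v[\psi^{\varrho,n}]\ \longrightarrow\ \frac{m(t)}{|B_*|}>0
\]
uniformly as $n\to\infty$.

For large $n$, Lemma~\ref{lem:layer} applies to $\psi^{\varrho,n}$ and these $A_v$. Take first $\varrho$ small, then $n$ large, and then $\kappa$ large. By \eqref{eq:moll} and \eqref{eq:m}, we obtain balanced curves $\Phi$ in a fixed ball of $\H$ for which
\[
\|\Phi(0)-\psi(0)\|,\qquad\|\Phi(T)-\psi(T)\|,\qquad\sup_t\|\Res\Phi(t)\|
\]
are arbitrarily small. Here we used that $m(0)$ and $m(T)$ tend to zero with $\varrho$. Since $L$ and $T$ are fixed, Lemma~\ref{lem:shadow} and the observation preceding it finish the proof.
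\end{proof}

\section{Controllability on Quantum Graphs}\label{sec:control}

\subsection{The relaxed problem}

Attach a separate half-line to each end in $B_*$. Every edge $[0,\ell_e]$ is then contained in a line, or in a half-line $[0,\infty)$ with a leaf at $0$. Let $\hat\Omega$ be the disjoint union of these, and let $\hat H=-\d^2/\d x^2$ on $\hat\Omega$ with the leaf conditions. We regard $\H$ as a subspace of $L^2(\hat\Omega)$.

Let $\mathfrak B$ be the set of real $w\in L^\infty((0,1)\times\Omega)$ with $\|w\|_\infty\leq R$. With the weak-$*$ topology it is compact, convex and metrisable. For $w\in\mathfrak B$, extended by zero, let $\hat U_w(t,s)$ be the propagator of $\hat H+w(t)$, and define the operator
\[
Q_w=1_\Omega\hat U_w(1,0)1_\Omega\quad\text{on }\H .
\]

\begin{lemma}\label{lem:compact}
Let $w_n\to w$ in $\mathfrak B$ and $\phi^n\to\phi$ weakly in $\H$. Then $1_\Omega\hat U_{w_n}(t,0)\phi^n\to1_\Omega\hat U_w(t,0)\phi$ in norm for $0<t\leq1$. Likewise $1_\Omega\hat U_{w_n}(t,1)\phi^n\to1_\Omega\hat U_w(t,1)\phi$ for $0\leq t<1$. In particular, $Q_w$ is compact and depends continuously on $w$ in operator norm.
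\end{lemma}

\begin{proof}
For $t\neq0$, the operator $\mathsf K(t)=1_\Omega e^{-it\hat H}1_\Omega$ is Hilbert--Schmidt and continuous in $t$. On a line, and for Dirichlet or Neumann leaves, this is clear from the explicit kernel. For the condition $\Phi'_b=a\Phi_b$ with $a\neq0$, the kernel differs from the Neumann one by at most one bound state term and by
\[
\frac1{2\pi}\int_\R\frac{2a}{ik-a}\,e^{ik(x+y)-itk^2}\,\d k .
\]
This is a square-integrable function of $x+y$ that depends continuously on $t$. It follows that $F\mapsto\int_0^t\mathsf K(t-s)F(s)\,\d s$ is compact from $L^2((0,1)\times\Omega)$ to $\H$.

The curves $\psi^n(t)=1_\Omega\hat U_{w_n}(t,0)\phi^n$ satisfy
\[
\psi^n(t)=\mathsf K(t)\phi^n-i\int_0^t\mathsf K(t-s)w_n(s)\psi^n(s)\,\d s .
\]
Along any subsequence for which $w_n\psi^n$ converges weakly, $\psi^n(t)$ converges in norm for each $t>0$, and hence $\psi^n$ converges in $L^2((0,1)\times\Omega)$. Its limit $\psi$ satisfies $w_n\psi^n\to w\psi$ weakly, so it is the unique solution of the limiting Volterra equation. The second assertion follows by time reversal, and the last one is the case $t=1$.
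\end{proof}

\begin{lemma}\label{lem:escape}
$q:=\sup_{w\in\mathfrak B}\|Q_w\|<1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:compact}, the supremum and the norms are attained. So it suffices to show that a solution $\hat\psi$ of $i\partial_t\hat\psi=(\hat H+w)\hat\psi$ vanishes if $\hat\psi(0)$ and $\hat\psi(1)$ are supported in $\Omega$.

On an attached half-line, $Y(\tau)=\int_0^1e^{i\tau t}\hat\psi(t)\,\d t$ is an entire function of $\tau$ with values in $L^2$, and $\partial_x^2Y+\tau Y=0$. For $\tau>0$ this equation has no non-zero square-integrable solution. Hence $Y\equiv0$, and $\hat\psi(t)$ is supported in $\Omega$ for all $t\in[0,1]$.

We now use a Carleman estimate on the line or half-line containing an edge $[0,\ell]$. Put
\[
\varphi=\lambda\bigl(x^2/2+\beta(t)\bigr),\qquad\beta(t)=-16\ell^2(t-\tfrac12)^2 .
\]
Let $\phi\in C_c^\infty((0,1);\dom\hat H)$ be supported in $0\leq x\leq\ell$, and let $y=e^\varphi\phi$. Then $y$ satisfies the same leaf condition as $\phi$, and $e^\varphi(i\partial_t-\hat H)\phi=S_1y+S_2y$ with
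\[
S_1=i\partial_t+\partial_x^2+\lambda^2x^2,\qquad S_2=-\lambda(2x\partial_x+1)-i\lambda\dot\beta .
\]
Integration by parts gives, with norms in space and time,
\[
2\Re\langle S_1y,S_2y\rangle=4\lambda\bigl(\|\partial_xy\|^2+\lambda^2\|xy\|^2\bigr)-32\ell^2\lambda\|y\|^2+2\lambda a\int_0^1|y(t,0)|^2\,\d t .
\]
The last term is present only for a leaf with condition $\Phi_b'=a\Phi_b$. We have
\[
\lambda\|y\|^2\leq\|\partial_xy\|^2+\lambda^2\|xy\|^2,\qquad2|a|\int_0^1|y(t,0)|^2\,\d t\leq\|\partial_xy\|^2+4a^2\|y\|^2 .
\]
Therefore $\lambda\|e^\varphi\phi\|\leq\|e^\varphi(i\partial_t-\hat H)\phi\|$ for large $\lambda$.

By mollification in time, this estimate applies to $\phi=\zeta(t)\hat\psi$, where $\zeta\in C_c^\infty(0,1)$ equals $1$ on $[\frac14,\frac34]$. It yields
\[
(\lambda-R)\|e^\varphi\zeta\hat\psi\|\leq\|e^\varphi\dot\zeta\hat\psi\|\leq Ce^{-\lambda\ell^2/2}.
\]
For $|t-\frac12|\leq\frac18$ we have $\varphi\geq-\lambda\ell^2/4$. Letting $\lambda\to\infty$ shows that $\hat\psi$ vanishes at these times, and hence at all times.
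\end{proof}

\begin{proposition}\label{prop:relaxedcontrol}
Let $n$ be an integer with $2q^{2n}\leq1-q$. Any two states of squared norm at most $M$ are joined by a relaxed trajectory of duration $2n+1$.
\end{proposition}

\begin{proof}
If $\hat\psi$ solves
\begin{equation}\label{eq:extended}
i\partial_t\hat\psi=\hat H\hat\psi+1_\Omega\widetilde\W[1_\Omega\hat\psi]\,\hat\psi
\end{equation}
and $\|\hat\psi\|^2\leq M$, then $1_\Omega\hat\psi$ is a relaxed trajectory. Indeed, functions in $\mathcal D_0$, extended by zero, belong to $\dom\hat H$.

Solve \eqref{eq:extended} for one unit of time, starting from the initial state. The potential of this solution belongs to $\mathfrak B$, so the norm in $\Omega$ is multiplied by at most $q$. Discard the part outside $\Omega$ and repeat. After $n$ steps we reach a state $\psi^-$ with $\|\psi^-\|^2\leq q^{2n}M$. The same procedure backwards in time, with $Q_w^*$ in place of $Q_w$, gives a state $\psi^+$ with the same bound from which the target is reached in time $n$.

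It remains to join $\psi^-$ to $\psi^+$ in unit time. For $w\in\mathfrak B$ define $a,b\in\H$ by
\[
\begin{pmatrix}\mathbb I&Q_w^*\\Q_w&\mathbb I\end{pmatrix}\begin{pmatrix}a\\b\end{pmatrix}=\begin{pmatrix}\psi^-\\\psi^+\end{pmatrix}.
\]
The matrix is self-adjoint and bounded below by $1-q$. Put $\hat\psi^w(t)=\hat U_w(t,0)a+\hat U_w(t,1)b$. Then $1_\Omega\hat\psi^w(0)=\psi^-$ and $1_\Omega\hat\psi^w(1)=\psi^+$. Moreover,
\[
\|\hat\psi^w(t)\|^2=\langle a,\psi^-\rangle+\langle b,\psi^+\rangle\leq\frac{\|\psi^-\|^2+\|\psi^+\|^2}{1-q}\leq M .
\]
So $w\mapsto\widetilde\W[1_\Omega\hat\psi^w]$ maps $\mathfrak B$ into itself. By Lemma~\ref{lem:compact}, $1_\Omega\hat\psi^w(t)\in\H$ depends continuously on $w$ for $0<t<1$, and therefore this map is continuous. The Schauder--Tychonoff theorem provides a fixed point $w$, and then $\hat\psi^w$ solves \eqref{eq:extended}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
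Put $T_*=2n+1$, with $n$ as in Proposition~\ref{prop:relaxedcontrol}. It depends only on $q$, and $q$ depends only on the metric graph, the leaf conditions and $R$. Follow a solution with constant control for a time $T-T_*$, and then the relaxed trajectory of Proposition~\ref{prop:relaxedcontrol} that ends at $\Psi_T$. Proposition~\ref{prop:relax} gives the result.
\end{proof}

\subsection{Controls with bounded derivative}\label{subsec:slow}

A control is \emph{slow} if it is smooth, constant near the end points of its time interval, and satisfies $|u'|<r$. Slow controls can be concatenated. Given $\Psi_0$ and $u_0$, let $\A_c$ be the closure of the set of states reached from $\Psi_0$ by slow controls going from $u_0$ to $c$. Note that $\Psi_0\in\A_{u_0}$.

Let $S^c_t$, $t\in\R$, be the flow for the constant control $c$. A state $\Psi$ is \emph{$c$-recurrent} if $S^c_{t_j}\Psi\to\Psi$ for some sequence $t_j\to+\infty$. Continuity with respect to the initial state gives two facts:
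\begin{enumerate}[label=\textit{(A\arabic*)}]
\item A slow control going from $c$ to $c'$ maps $\A_c$ into $\A_{c'}$.
\item If $\Psi\in\A_c$ is $c$-recurrent, then $S^c_{-h}\Psi=\lim_jS^c_{t_j-h}\Psi\in\A_c$ for all $h>0$.
\end{enumerate}

\begin{lemma}\label{lem:recurrent}
For each $c$, the $c$-recurrent states form a dense $G_\delta$ subset of $\H$. If $W=0$ and $f=0$, all states are $c$-recurrent.
\end{lemma}

\begin{proof}
The set in question is $\bigcap_n\bigcup_{t>n}\{\Psi:\|S_t^c\Psi-\Psi\|<1/n\}$, which is a $G_\delta$. In the linear case it is all of $\H$, because $H(c)+W_0$ has discrete spectrum.

In general, choose $\lambda$ with $H(c)+\lambda\geq1$. The eigenvalues grow quadratically, so $(H(c)+\lambda)^{-1}$ is of trace class. Let $\gamma$ be the centred complex Gaussian measure with this covariance. It has full support in $\H$. Put
\[
\mathcal I(\Psi)=\int W_0|\Psi|^2+\frac12\iint W(x,y)|\Psi(x)|^2|\Psi(y)|^2\,\d x\,\d y+\int_\Omega\int_0^{|\Psi(x)|^2}f(s)\,\d s\,\d x .
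\]
This functional is continuous and bounded on balls. Let $P_n$ be the projector onto the first $n$ eigenfunctions of $H(c)$. The equation $i\partial_t\Psi=H(c)\Psi+P_n\N(P_n\Psi)$ is a finite-dimensional Hamiltonian system together with rotations of the remaining coordinates. By Liouville's theorem and conservation of energy and norm, it preserves the measure $1_{\{\|\Psi\|\leq\rho\}}e^{-\mathcal I(P_n\Psi)}\d\gamma$.

By Gr\"onwall's inequality, its flow converges pointwise to $S^c_t$. Dominated convergence shows that $S_t^c$ preserves the finite measure $1_{\{\|\Psi\|\leq\rho\}}e^{-\mathcal I}\d\gamma$, for every $\rho>0$. By Poincar\'e's recurrence theorem, $\gamma$-almost every state is $c$-recurrent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
We first show that the control can be made to jump. Fix $c,c'\in\R$ and a monotone slow control $\mathsf u$ on an interval $[0,C]$ going from $c$ to $c'$. For $n\geq1$ put $h=C/n$ and $c_j=c+j(c'-c)/n$. The control
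\begin{equation}\label{eq:ramp}
t\longmapsto c_{j-1}+n^{-1}\bigl(\mathsf u(nt)-c\bigr),\qquad0\leq t\leq h,
\end{equation}
is slow and goes from $c_{j-1}$ to $c_j$. Let $F_{n,j}$ be its solution map, and put $\Xi_{n,j}=S^{c_j}_{-h}F_{n,j}$.

For $\phi\in C_c^\infty$, Lemma~\ref{lem:short}\textit{(ii)} gives $F_{n,j}\phi-S^{c_j}_h\phi=o(h)$. Hence $\Xi_{n,j}\phi=\phi+o(h)$, uniformly in $j$. The maps $\Xi_{n,j}$ preserve the norm and are $e^{2Lh}$-Lipschitz on balls. Therefore
\[
\Xi_{n,n}\cdots\Xi_{n,1}\Psi\to\Psi\qquad\text{as }n\to\infty,
\]
first for $\Psi\in C_c^\infty$ and then, by density, for all $\Psi\in\H$.

Let $\mathcal G_{c,c'}$ be the set of $\Psi$ such that $F_{n,j}\Xi_{n,j-1}\cdots\Xi_{n,1}\Psi$ is $c_j$-recurrent for all $1\leq j\leq n$ and all $n$. All these maps are homeomorphisms of $\H$, so $\mathcal G_{c,c'}$ is residual by Lemma~\ref{lem:recurrent}. By \textit{(A1)} and \textit{(A2)},
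\begin{equation}\label{eq:jump}
\A_c\cap\mathcal G_{c,c'}\subset\A_{c'} .
\end{equation}

Consider the countably many piecewise constant controls with rational values and rational durations. Add to each an initial jump from $u_0$ and a final jump to $u_1$. Let $\mathcal G$ be the set of $\Psi_0$ such that, for each of these controls and each of its jumps $c\to c'$, the state at the time of the jump lies in $\mathcal G_{c,c'}$. This set is residual, and it equals $\H$ in the linear case. For $\Psi_0\in\mathcal G$, \textit{(A1)} and \eqref{eq:jump} show that the final states of all these controls belong to $\A_{u_1}$.

The proof of Theorem~\ref{thm:uniform} shows that the final states of piecewise constant controls are dense in the sphere of radius $\|\Psi_0\|$. The same is true for the rational ones, because $S^c_t\Psi$ is continuous in $(c,t,\Psi)$ by Step~1 in the proof of Proposition~\ref{prop:all}. So $\A_{u_1}$ is the whole sphere.
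\end{proof}

\section{The Gross--Pitaevskii equation on a ring}\label{sec:ring}

By scaling we may assume that $\ell=1$ and $g=2$. We identify $L^2(0,1)$ with $L^2(\T)$, $\T=\R/\Z$, and write $D=-i\partial_x$ on $\T$. The letter $x$ also denotes the bounded function on $\T$ given by the coordinate in $[0,1)$.

\subsection{Dynamics}

With $\Psi=e^{iux}\Phi$, problem \eqref{eq:GP} is the case $\sigma=1$ of the periodic equation
\begin{equation}\label{eq:sigma}
i\partial_t\Phi=\sigma(t)\bigl[(D+u)^2\Phi+2|\Phi|^2\Phi\bigr]+u'x\,\Phi ,
\end{equation}
which we understand in Duhamel form. The factor $\sigma$ will describe stretches run backwards in time. The next lemma adapts the $L^2$ theory of Bourgain \cite{Bou93}.

\begin{lemma}\label{lem:wp}
Let $u$ be Lipschitz on $[0,T]$ and let $\sigma$ be measurable with $|\sigma|\leq1$. Suppose that the image of Lebesgue measure under $s(t)=\int_0^t\sigma$ has density at most $m$.
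\begin{enumerate}
\item For each initial datum in $L^2(\T)$, \eqref{eq:sigma} has a unique solution in $C([0,T];L^2)\cap L^4([0,T]\times\T)$. It has constant norm and depends continuously on the datum.
\item Let $(\sigma_n,u_n)$ satisfy the same hypotheses with the same $m$. If $u_n\to u$ uniformly and $(\sigma_n,u_n')\to(\sigma,u')$ weakly-$*$ in $L^\infty$, then the solutions with a fixed datum converge in $C([0,T];L^2)$.
\item If $\sigma=1$ and $T=\tau$ is small, then $\|\Phi\|_{L^4}\leq C\tau^{1/8}$. If also $u=0$, then $\|\Phi(\tau)-e^{-i\tau D^2}\Phi(0)\|\leq C\tau^{1/2}$. The constants and the smallness of $\tau$ depend only on bounds for $\|\Phi(0)\|$ and $\|u'\|_{L^1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\phi$ have Fourier coefficients $a_n$, and let $\mathsf I$ be an interval of length $h\leq1$. The $j$-th Fourier coefficient of $|e^{-itD^2}\phi|^2$ has modulus $|\sum_na_{n+j}\overline{a_n}e^{-8\pi^2injt}|$. The integral of its square over $\mathsf I$ is at most $h\|\phi\|^4$. For $j\neq0$ it is also at most $C(h+|j|^{-1})\sum_n|a_{n+j}a_n|^2$. Using the first bound for $|j|\leq h^{-1/2}$ and the second otherwise, we get $\|e^{-itD^2}\phi\|^4_{L^4(\mathsf I\times\T)}\leq Ch^{1/2}\|\phi\|^4$.

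The operator $\mathsf S(t)=\exp(-i\int_0^t\sigma(D+u)^2)$ equals $e^{-is(t)D^2}$ up to a translation and a constant phase. Hence $\|\mathsf S(t)\phi\|_{L^4(\mathsf I\times\T)}\leq C_mh^{1/8}\|\phi\|$. Let $\mathcal JF(t)=\int_{t_0}^t\mathsf S(t)\mathsf S(t')^*F(t')\,\d t'$, where $t_0$ is the left end of $\mathsf I$. Duality, Minkowski's inequality and the Christ--Kiselev lemma \cite{CK01}, which passes from the full to the retarded integral because $4/3<4$, give
\begin{equation}\label{eq:strichartz}
\|\mathcal JF\|_{L^\infty L^2}+h^{-1/8}\|\mathcal JF\|_{L^4}\leq C_m\min\bigl\{\|F\|_{L^1L^2},\ h^{1/8}\|F\|_{L^{4/3}}\bigr\}.
\end{equation}
So the Duhamel map $\mathcal T$ is a contraction on a ball of $C(\mathsf I;L^2)\cap L^4(\mathsf I\times\T)$, if $h$ is small in terms of $m$, $\|u'\|_\infty$ and $\|\Phi(t_0)\|$. The norm is conserved because the source $F=2\sigma|\Phi|^2\Phi+u'x\Phi$ satisfies $\Im\int\overline\Phi F\,\d x=0$. This proves \textit{(i)}. Part \textit{(iii)} follows from \eqref{eq:strichartz} and a continuity argument for the $L^4$ norm.

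For \textit{(ii)} we argue on successive intervals of a fixed length $h$. The maps $\mathcal T_n$ are uniform contractions, so it suffices to show that $\mathcal T_n\Phi\to\mathcal T\Phi$ for the limit solution $\Phi$. By \eqref{eq:strichartz}, we may replace the datum and the fixed functions $|\Phi|^2\Phi$ and $x\Phi$ by trigonometric polynomials in $x$ with coefficients continuous in $t$. On these, $\mathsf S_n\to\mathsf S$ uniformly, and the claim follows from the weak-$*$ convergence.
\end{proof}

We again write $S^c_t$ for the flow of \eqref{eq:GP} with $u=c$. Thus $S^0_t$ is the periodic flow. Put
\[
\tau_a\Phi=\Phi(\cdot+a),\qquad\tau_a^c=e^{icx}\tau_ae^{-icx}.
\]
From \eqref{eq:sigma} we obtain
\begin{equation}\label{eq:galilei}
S^c_t\Psi=e^{icx}\,e^{-ic^2t}\,\tau_{-2ct}\,S^0_t(e^{-icx}\Psi).
\end{equation}

\subsection{Birkhoff coordinates}

We use the following known facts. The main statement and \textit{(i)} are due to Gr\'ebert and Kappeler \cite{GK14}; see \cite[Theorem~2.1]{KST15}. For \textit{(ii)} and \textit{(iv)} see \cite[Section~1 and Lemma~3.3]{KM16}. Part \textit{(iii)} is contained in \cite[Corollary~2.1]{KST15}. We choose the sign of the index $n$ so that \textit{(ii)} holds as written.

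\begin{theorem}[\cite{GK14,KST15,KM16}]\label{thm:birkhoff}
There is a canonical real analytic diffeomorphism $\Phi\mapsto z(\Phi)=(z_n)_{n\in\Z}$ from $L^2(\T)$ onto $\ell^2(\Z)$. It maps $H^1(\T)$ onto $\mathfrak h^1=\{z:\sum n^2|z_n|^2<\infty\}$. With $I_n=|z_n|^2$, the following holds for $\Phi\in H^1(\T)$.
\begin{enumerate}
\item The energy $\mathsf E=\int(|\Phi'|^2+|\Phi|^4)$ is a real analytic function of the $I_n$, and $z_n(S^0_t\Phi)=e^{-i\omega_nt}z_n(\Phi)$ with $\omega_n=\partial\mathsf E/\partial I_n$.
\item $\|\Phi\|^2=\sum I_n$ and $\langle\Phi,D\Phi\rangle=\sum2\pi nI_n$.
\item The sequence $\omega_n^*:=\omega_n-4\pi^2n^2$ is bounded.
\item The $I_n$ are the integrals $\frac2\pi\int\operatorname{arcosh}|\Delta(\lambda)/2|\,\d\lambda$ over the consecutive spectral gaps of the Zakharov--Shabat operator with potential $\Phi$, where $\Delta$ is its discriminant.
\end{enumerate}
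\end{theorem}

The functions in \textit{(ii)} generate phase rotations and translations. Hence, on $H^1(\T)$ and by density on $L^2(\T)$,
\begin{equation}\label{eq:symm}
z_n(e^{i\beta}\tau_a\Phi)=e^{i\beta+2\pi ina}z_n(\Phi).
\end{equation}
Multiplying $\Phi$ by $e^{2\pi ix}$ translates $|\Delta|$ by $\pi$. By \textit{(iv)} it shifts the sequence $(I_n)$ by one place, and \textit{(ii)} fixes the direction: $I_n(e^{2\pi ix}\Phi)=I_{n-1}(\Phi)$. By \textit{(ii)} again, $\mathsf E-\sum4\pi^2n^2I_n$ is invariant under this multiplication. Differentiating, we find
\begin{equation}\label{eq:shift}
\omega^*_n(e^{2\pi ix}\Phi)=\omega^*_{n-1}(\Phi).
\end{equation}

We need the frequencies on all of $L^2(\T)$. Extensions of this kind were obtained by spectral methods in \cite{KM16,Mol16}, and we claim no novelty for the next lemma. We include a short proof for completeness.

\begin{lemma}\label{lem:freq}
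Each $\omega_n$ extends to a real analytic function on $L^2(\T)$. The formula for the flow in \textit{(i)}, the bound \textit{(iii)} and \eqref{eq:shift} hold for every $\Phi\in L^2(\T)$.
\end{lemma}

\begin{proof}
Fix $z^0\in\ell^2$. We complexify by treating $z$ and $\bar z$ as independent variables $(z,\tilde z)$, and likewise $\Phi$ and $\overline\Phi$. The contraction argument of Lemma~\ref{lem:wp} applies to the complexified equation and gives holomorphic dependence on the data. So there are $\rho,t_0>0$ such that the functions $\Sigma_{n,t}=z_n\circ S^0_t\circ z^{-1}$, for $n\in\Z$ and $|t|\leq t_0$, are holomorphic and uniformly bounded on the complex ball of radius $\rho$ about $(z^0,\overline{z^0})$.

On the ball of radius $\rho/20$ define $E_{n,t}$ as follows. If $|z_n^0|>\rho/10$, put $E_{n,t}=\Sigma_{n,t}/z_n$. Otherwise, let $E_{n,t}(z,\tilde z)$ be the average over $|\zeta|<1$ of $\partial_{z_n}\Sigma_{n,t}$, evaluated with $(z_n,\tilde z_n)$ replaced by $(\zeta z_n,\bar\zeta\tilde z_n)$. By Cauchy's estimates, these functions are holomorphic and uniformly bounded. At real points of $\mathfrak h^1$ they equal $e^{-i\omega_nt}$. In the second case this follows from Stokes' theorem, because $\omega_n$ is constant when $z_n$ runs over a circle centred at $0$.

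By Cauchy's estimates again, there is a smaller ball about $(z^0,\overline{z^0})$, independent of $n$ and $t$, on which each $E_{n,t}$ oscillates by at most $1/2$. Fix a real point $z^1\in\mathfrak h^1$ in this ball. For every other such point $z$ we have $|e^{-i(\omega_n(z)-\omega_n(z^1))t}-1|\leq1/2$ for all $|t|\leq t_0$. Therefore
\[
\omega_n(z)=\omega_n(z^1)+\frac i{t_0}\operatorname{Log}\frac{E_{n,t_0}(z)}{E_{n,t_0}(z^1)} .
\]
The right-hand side is holomorphic on the ball and differs from $\omega_n(z^1)$ by at most $1/t_0$. This gives the extension and the bound \textit{(iii)}. The two identities follow by density.
\end{proof}

By \eqref{eq:galilei} and \eqref{eq:symm}, in the coordinates $z(e^{-icx}\Psi)$ the orbit $S^c_t\Psi$ is the rotation $z_n\mapsto e^{-i\Omega_nt}z_n$ with frequencies
\begin{equation}\label{eq:Omega}
\Omega_n(c)=(2\pi n+c)^2+\omega_n^*(e^{-icx}\Psi).
\end{equation}
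In particular, every state is $c$-recurrent for every $c$.

\subsection{Controllability}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
Define $\A_c$, for $c\in I$, as in Section~\ref{subsec:slow}, using only slow controls with values in $I$. Properties \textit{(A1)} and \textit{(A2)} hold, and the latter now applies to every state.

\emph{Step 1: the set $\A_c$ does not depend on $c$.} Let $c,c'\in I$, $\Psi\in\A_c$ and $\tau>0$. Divide an interval of length $2C+\tau$ into $n$ equal periods, with $C$ as in \eqref{eq:ramp}. During the $j$-th period, first take $\sigma_n=1$ for a time $(C+\tau)/n$, and let $u_n$ follow the ramp \eqref{eq:ramp} and then remain equal to $c_j$. Afterwards take $\sigma_n=-1$ and $u_n=c_j$ for a time $C/n$. Solve \eqref{eq:sigma} with datum $e^{-icx}\Psi$. By \textit{(A1)} and \textit{(A2)}, the final state, multiplied by $e^{ic'x}$, lies in $\A_{c'}$.

The function $\int_0^t\sigma_n$ has slope $\pm1$ and takes each value at most $2C/\tau+4$ times. Moreover, $\sigma_n\to\tau/(2C+\tau)$ weakly-$*$, and $u_n$ converges to an affine function with $|u_n'|<r$. So Lemma~\ref{lem:wp}\textit{(ii)} applies. After rescaling time, the limit is the solution $\Psi^\tau$ of \eqref{eq:GP} on $[0,\tau]$ with datum $\Psi$ and the affine control going from $c$ to $c'$. Thus $\Psi^\tau(\tau)\in\A_{c'}$.

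For $\phi\in C_c^\infty(0,1)$, the equation and Lemma~\ref{lem:wp}\textit{(iii)} give
\[
|\langle\phi,\Psi^\tau(\tau)-\Psi\rangle|\leq\tau\|\phi''\|\,\|\Psi\|+2\tau^{1/4}\|\phi\|_\infty\|\Psi^\tau\|_{L^4}^3\to0\qquad\text{as }\tau\to0 .
\]
Since the norm is conserved, $\Psi^\tau(\tau)\to\Psi$ strongly, and $\Psi\in\A_{c'}$. Hence all the sets $\A_c$ coincide with one closed set $\A$. It contains $\Psi_0$ and is invariant under $S^c_t$ for all $c\in I$ and $t\in\R$.

\emph{Step 2: translations.} Fix $\Psi\in\A$. Let $(k_n)$ be a finitely supported sequence of integers such that $\sum k_n$ and $\sum nk_n$ are not both zero. By Lemma~\ref{lem:freq}, the function $c\mapsto\sum k_n\Omega_n(c)$ is real analytic on $\R$. For $c\in2\pi\Z$, by \eqref{eq:Omega}, \eqref{eq:shift} and the bound \textit{(iii)} for $\Psi$, it equals
\[
c^2\sum k_n+4\pi c\sum nk_n+O(1).
\]
So it does not vanish identically, and its zeros are isolated.

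Consequently, for all $c$ outside a countable set, every integer relation $\sum k_n\Omega_n(c)=0$ satisfies $\sum k_n=\sum nk_n=0$. Take such a $c\in I$ and any $\beta,a\in\R$. By Kronecker's theorem there are times $t_j$ with $e^{-i\Omega_n(c)t_j}\to e^{i\beta+2\pi ina}$ for every $n$. By \eqref{eq:symm}, $S^c_{t_j}\Psi\to e^{i\beta}\tau_a^c\Psi$, and so $e^{i\beta}\tau^c_a\Psi\in\A$. Since $\tau_a^c\Psi$ is continuous in $c$, this holds for every $c\in I$.

\emph{Step 3: phases.} For $0<a<1$ we have $e^{ica}\tau_a^c=\exp(ic\,1_{(1-a,1)})\,\tau_a$. Therefore
\[
e^{i(c-c')a}\,\tau^c_a\,\tau^{c'}_{-a}=\exp\bigl(i(c-c')1_{(1-a,1)}\bigr).
\]
By Step 2, this operator preserves $\A$ for all $c,c'\in I$. Products of such operators and constant phases give $e^{i\varphi}$ for every real step function $\varphi$. Since $\A$ is closed, it is invariant under $e^{i\varphi}$ for every measurable real $\varphi$. It is then also invariant under $\tau_a$ and, by \eqref{eq:galilei}, under $S^0_t$.

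\emph{Step 4: diffeomorphisms.} This step follows the idea of \cite{BP24}. For a smooth orientation-preserving diffeomorphism $\xi$ of $\T$, define the unitary operator $\mathsf U_\xi$ by $(\mathsf U_\xi y)(\xi(x))\sqrt{\xi'(x)}=y(x)$. We claim that it preserves $\A$. Composing with a translation, we may assume that $\xi(x)=x+2\varphi'(x)$ with $\varphi$ smooth and periodic.

The maps $\xi_s=x+2s\varphi'(x)$, $0\leq s\leq1$, are diffeomorphisms. They are the characteristics of a smooth periodic solution of $\partial_s\vartheta+(\partial_x\vartheta)^2=0$ with $\vartheta(0)=\varphi$. For smooth $y$, the function $y(s)=\mathsf U_{\xi_s}y$ solves $\partial_sy+2\,\partial_x\vartheta\,\partial_xy+(\partial_x^2\vartheta)y=0$. Hence
\[
(i\partial_t+\partial_x^2)\bigl[e^{i\vartheta(t/\tau)/\tau}y(t/\tau)\bigr]=e^{i\vartheta(t/\tau)/\tau}\,\partial_x^2y(t/\tau),
\]
which is bounded for $0\leq t\leq\tau$ uniformly in $\tau$. By Duhamel's formula and density, $e^{-i\vartheta(1)/\tau}e^{-i\tau D^2}e^{i\varphi/\tau}\to\mathsf U_\xi$ strongly as $\tau\to0$. The estimate in Lemma~\ref{lem:wp}\textit{(iii)} depends only on the norm of the datum. So, for $\Psi\in\A$,
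\[
\mathsf U_\xi\Psi=\lim_{\tau\to0}e^{-i\vartheta(1)/\tau}S^0_\tau\bigl(e^{i\varphi/\tau}\Psi\bigr)\in\A .
\]

\emph{Step 5: conclusion.} We may assume that $\Psi_0\neq0$. By Step 3, $|\Psi_0|\in\A$. Choose smooth positive functions $y_0,y_1$ on $\T$ of norm $\|\Psi_0\|$, within distance $\varepsilon$ of $|\Psi_0|$ and $|\Psi_T|$ respectively. The relation $\int_0^{\xi(x)}y_1^2=\int_0^xy_0^2$ defines a diffeomorphism with $\mathsf U_\xi y_0=y_1$. As $\mathsf U_\xi$ is unitary, the element $\mathsf U_\xi|\Psi_0|$ of $\A$ is within $2\varepsilon$ of $|\Psi_T|$. Thus $|\Psi_T|\in\A$, and by Step 3 also $\Psi_T\in\A=\A_{u_1}$.
\end{proof}

\section{Conclusions and an application to magnetic controls}\label{sec:conclusions}

Because the controls are smooth, the boundary protocol and the magnetic protocol of \cite{BLP21} are gauge equivalent at all times. Let $\Theta_0\in C^\infty(\Omega)$ be real and put $A_0=\Theta_0'$. The nonlinear version of their quantum induction system is
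\begin{equation}\label{eq:induction}
i\partial_t\Phi=-(\partial_x+iuA_0)^2\Phi+u'\Theta_0\Phi+\N(\Phi).
\end{equation}
Its vertex conditions are those with $\chi=0$ and $\alpha=\bar\alpha$, written for the covariant derivative. Here $u'$ measures the induced electric field.

\begin{corollary}
If the values $\bar\chi_b=\Theta_0(b)$, $b\in B_*$, are independent weights and $\N$ is admissible, then the conclusions of Theorems~\ref{thm:uniform} and~\ref{thm:slow} hold for \eqref{eq:induction}. On a ring with $\bar\alpha=0$, $\int_0^\ell A_0\neq0$ and $\N(\Phi)=g|\Phi|^2\Phi$, $g>0$, the conclusion of Theorem~\ref{thm:ring} holds for \eqref{eq:induction}.
\end{corollary}

\begin{proof}
The substitution $\Psi=e^{iu\Theta_0}\Phi$ turns \eqref{eq:induction} into \eqref{eq:system}, or into \eqref{eq:GP} with $u$ multiplied by $\int_0^\ell A_0$. The unitary factors at times $0$ and $T$ are fixed by $u_0$ and $u_1$.
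\end{proof}

Two limitations are intrinsic. First, the time in Theorem~\ref{thm:uniform} cannot be arbitrarily small. For a unit vector $\phi\in C_c^\infty$ and any control,
\[
|\langle\phi,\Psi(T)-\Psi_0\rangle|\leq T\sqrt M\,(\|\phi''\|+R).
\]
So approaching $-\sqrt M\phi$ from $\sqrt M\phi$ with arbitrary accuracy requires $T\geq2/(\|\phi''\|+R)$. Second, our theorems concern one-dimensional wires, and they cannot hold in higher dimension without further hypotheses. On the product of a ring and an interval, with a phase that is constant along the junction, the linear equation conserves the norm of every transverse mode.

Some questions remain open. We do not know whether $\mathcal G=\H$ in Theorem~\ref{thm:slow} for every admissible interaction. Our proofs do not cover the cubic equation on other graphs, with a $\delta$ interaction, or with the focusing sign. Finally, Theorems~\ref{thm:slow} and~\ref{thm:ring} rely on recurrence and give no estimate of the control time.

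\begin{thebibliography}{CMSB09}

\bibitem[AS05]{AS05} A.~Agrachev and A.~Sarychev, Navier--Stokes equations: controllability by means of low modes forcing, \emph{J. Math. Fluid Mech.} 7 (2005), 108--152.

\bibitem[BLP21]{BLP21} A.~Balmaseda, D.~Lonigro and J.~M.~P\'erez-Pardo, Quantum controllability on graph-like manifolds through magnetic potentials and boundary conditions, arXiv:2108.00495.

\bibitem[BLP23]{BLP23} A.~Balmaseda, D.~Lonigro and J.~M.~P\'erez-Pardo, On a sharper bound on the stability of non-autonomous Schr\"odinger equations and applications to quantum control, arXiv:2306.10203.

\bibitem[BLP24]{BLP24} A.~Balmaseda, D.~Lonigro and J.~M.~P\'erez-Pardo, Global approximate controllability of quantum systems by form perturbations and applications, arXiv:2402.02955.

\bibitem[BCP25]{BCP25} K.~Beauchard, R.~Carles and E.~Pozzoli, Small-time approximate controllability of the logarithmic Schr\"odinger equation, arXiv:2510.14461.

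\bibitem[BLT15]{BLT15} K.~Beauchard, H.~Lange and H.~Teismann, Local exact controllability of a one-dimensional nonlinear Schr\"odinger equation, \emph{SIAM J. Control Optim.} 53 (2015), 2781--2818.

\bibitem[BL10]{BL10} K.~Beauchard and C.~Laurent, Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control, \emph{J. Math. Pures Appl.} 94 (2010), 520--554.

\bibitem[BP24]{BP24} K.~Beauchard and E.~Pozzoli, Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms, arXiv:2410.02383.

\bibitem[Bou93]{Bou93} J.~Bourgain, Fourier transform restriction phenomena for certain lattice subsets and applications to nonlinear evolution equations. I, \emph{Geom. Funct. Anal.} 3 (1993), 107--156.

\bibitem[Bou94]{Bou94} J.~Bourgain, Periodic nonlinear Schr\"odinger equation and invariant measures, \emph{Comm. Math. Phys.} 166 (1994), 1--26.

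\bibitem[CMSB09]{CMSB09} T.~Chambrion, P.~Mason, M.~Sigalotti and U.~Boscain, Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 329--349.

\bibitem[CK01]{CK01} M.~Christ and A.~Kiselev, Maximal functions associated to filtrations, \emph{J. Funct. Anal.} 179 (2001), 409--425.

\bibitem[Duc18]{Duc18} A.~Duca, Global exact controllability of bilinear quantum systems on compact graphs and energetic controllability, arXiv:1809.06249.

\bibitem[GK14]{GK14} B.~Gr\'ebert and T.~Kappeler, \emph{The Defocusing NLS Equation and Its Normal Form}, European Mathematical Society, 2014.

\bibitem[Jur96]{Jur96} V.~Jurdjevic, \emph{Geometric Control Theory}, Cambridge University Press, 1996.

\bibitem[KM16]{KM16} T.~Kappeler and J.-C.~Molnar, On the wellposedness of the defocusing mKdV equation below $L^2$, arXiv:1606.07052.

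\bibitem[KST15]{KST15} T.~Kappeler, B.~Schaad and P.~Topalov, Scattering-like phenomena of the periodic defocusing NLS equation, arXiv:1505.07394.

\bibitem[Kat53]{Kat53} T.~Kato, Integration of the equation of evolution in a Banach space, \emph{J. Math. Soc. Japan} 5 (1953), 208--234.

\bibitem[Lau10]{Lau10} C.~Laurent, Global controllability and stabilization for the nonlinear Schr\"odinger equation on an interval, \emph{ESAIM Control Optim. Calc. Var.} 16 (2010), 356--379.

\bibitem[LRS88]{LRS88} J.~Lebowitz, H.~Rose and E.~Speer, Statistical mechanics of the nonlinear Schr\"odinger equation, \emph{J. Stat. Phys.} 50 (1988), 657--687.

\bibitem[Mol16]{Mol16} J.-C.~Molnar, \emph{Features of the Nonlinear Fourier Transform for the dNLS Equation}, Ph.D. thesis, Universit\"at Z\"urich, 2016.

\bibitem[Ner26]{Ner26} V.~Nersesyan, Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls, arXiv:2611.29575.

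\bibitem[RO26]{RO26} \emph{Rank-one quantum control in infinite dimensions with application to closed waveguides}, preprint, arXiv:2612.48969.

\bibitem[Rus78]{Rus78} D.~L.~Russell, Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions, \emph{SIAM Rev.} 20 (1978), 639--739.

\bibitem[Zha97]{Zha97} B.-Y.~Zhang, Unique continuation properties of the nonlinear Schr\"odinger equation, \emph{Proc. Roy. Soc. Edinburgh Sect. A} 127 (1997), 191--205.

\end{thebibliography}

\end{document}
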